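\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Smp}{\mathbb{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\avg}{avg}

\title{Performance Bounds for Koopman--Lyapunov and Koopman--Riccati Controllers: Proofs along the True Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tang's Koopman--Lyapunov and Koopman--Riccati methods come with two performance theorems, both derived by comparing the closed-loop semigroup with a virtual one built from Yosida approximations. We give shorter proofs that follow the true flow and use only calculus and Sobolev embeddings. Let $d$ be the state dimension, $\lambda$ the Yosida parameter, and $s\geq2$, $s>d/2$, the smoothness index.
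For an exponentially stable closed loop and Riccati data of bounded norm, the computed and actual costs differ by a sampling error and a Yosida error. The latter is $O(\lambda^{-1})$ if $s>d/2+1$. It has Tang's order $\lambda^{-1/3}$ if $s\geq d/2+1/3$, which includes every admissible integer $s$; below this threshold we obtain only the exponent $s-d/2$.
The stabilization theorem is false as printed. With a missing factor restored, we prove it under its original hypotheses for times $t\geq1$. If $s>d/2+1$ and $\lambda$ is large, we prove it for all times, with no remainder and no stability hypothesis. Linear examples show that these corrections are needed.
\end{abstract}

\section{Introduction}
Koopman theory represents a nonlinear flow by linear operators on a function space. If that space is a reproducing kernel Hilbert space (RKHS), Lyapunov functions and costs can be sought as quadratic forms in the feature map. The Lyapunov and Riccati conditions of linear control then have operator analogues.

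\paragraph{Synthesis on the linear--Sobolev RKHS.}
Tang \cite{tang} develops this idea for the system
\[
\dot x=f_0(x)+\sum_{j=1}^m u_jf_j(x),\qquad x\in\X\subset\R^d .
\]
Each generator is replaced by a finite-time Yosida approximation with parameter $\lambda$. The Lyapunov or Riccati condition is then imposed on a sample with relative fill distance $r$. The output is a policy $\pi$, with closed-loop flow $S^t$, and a kernel quadratic form $v_P$.

\paragraph{Problem of interest: the two performance theorems.}
Both main theorems of \cite{tang} assume that the closed-loop semigroup has a growth rate $\omega<0$. Put $\omega_\lambda=\lambda\omega/(\lambda-\omega)$. The stabilization theorem \cite[Theorem 3.12]{tang} concerns the inequality
\begin{equation}\label{eq:T1}
v_P(S^tx)\leq v_P(x)-(1-\varepsilon)\int_0^tq(S^\tau x)\dd\tau+C\,t^{4/3}\e^{2\omega_\lambda t/3}|x|^2,
\end{equation}
where $q=v_Q$ is the prescribed descent rate and $\varepsilon\in(0,1)$. The printed statement introduces $\varepsilon$ but omits the factor $1-\varepsilon$, which is present in the proposition it rests on. The near-optimality theorem \cite[Theorem 4.10]{tang} bounds the optimal cost $v$ by
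\begin{equation}\label{eq:T2}
v(x)-v_P(x)\leq C\Big[\big((\lambda-\omega_\lambda)^{-1/3}+r^\beta\big)\|V\|_1+(\lambda-\omega_\lambda)^{-1/3}\Big(\|Q\|+\sum_{j=1}^m\|\pi_j^\star\|^2\Big)\Big]|x|^2 .
\end{equation}
Here $V$ is the Riccati residual, $\beta$ is a H\"older exponent, and $\pi^\star$ solves an auxiliary optimal control problem. The constant is not specified in \cite{tang}. We require it to be independent of $\lambda$ and $r$, since otherwise \eqref{eq:T2} expresses no rate.

\subsection{Relevant Works}
\paragraph{The virtual semigroup.}
The only proofs of these theorems that we know are those in \cite{tang}. They compare the closed-loop semigroup with $\e^{tA}$, where $A$ combines the open-loop Yosida approximations. This takes a semigroup error estimate, growth bounds in graph norms, double time averages of the features, and several passages between the two semigroups.

Two of these steps are not justified in the stated generality. Lemma 3.8 of \cite{tang} treats the feature map as Lipschitz, which requires $s>d/2+1$. Corollary 2.28 applies to $\e^{tA}$ a growth bound that was proved only for the Yosida approximation of a single generator. We use neither step.

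\paragraph{Kernels and Yosida approximations.}
The linear--Sobolev kernel and its quadratic forms are due to Tang and Ye \cite{tangye1,tangye2}; see \cite{tang2} for the underlying quotient norm. Sums of squares arising from trace-class operators also appear in Breiten and H\"oveler \cite{breiten}. The finite-time Yosida approximation is that of Meng et al.\ \cite{meng}, whose error is $O(\lambda^{-1})$ on $C^2$ functions. Our sampling lemma is the argument of \cite[Proposition 3.7]{tang}, written in the operator norm.

\paragraph{Residuals along trajectories.}
Integrating a residual along the true flow is the classical verification argument. Liu \cite{liu} gives a recent form of it for $C^1$ approximate solutions of Lyapunov and Hamilton--Jacobi--Bellman equations, and we follow that pattern. Our task is to bound the true residual from the Yosida-approximated one, for a function $v_P$ that need not be $C^1$. The identity we use combines the resolvent equation \cite{pazy} with the product rule, as in a carr\'e du champ computation.

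\subsection{Contributions of This Work}
Throughout, $s\geq2$ and $\nu:=s-d/2>0$, as in \cite{tang}.
\begin{enumerate}[nolistsep]
\item \emph{Stabilization (Theorem \ref{th:stab}).} Under the original hypotheses, \eqref{eq:T1} for $t\geq1$ follows from the Cauchy--Schwarz inequality. If $\nu>1$ and $\lambda$ is large, it holds for all $t\geq0$ with $C=0$. Subsection \ref{sec:examples} shows that the factor $1-\varepsilon$ cannot be omitted, and that at small times neither additional condition can be dropped.
\item \emph{Optimal control (Theorem \ref{th:opt}).} For an exponentially stable closed loop, we bound from both sides the difference between $v_P$ and the actual cost of $\pi$. The policy formula shows that the Yosida derivatives of $v_P$ along the input fields are as smooth as $\pi$, so first derivatives of the features suffice. For $\nu>1$, a single pointwise estimate gives the rate $\lambda^{-1}$. An averaging step handles $\nu\leq1$.
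\item \emph{Scope (Corollary \ref{cor:T2}).} Inequality \eqref{eq:T2} follows for $\nu\geq1/3$, with $C$ depending on norms of $P$, $Q$ and $\pi$. This covers all integer $s$, all Wendland kernels, and all $s$ when $d\leq3$. For $\nu<1/3$ we fall short of \eqref{eq:T2}: our exponent is $\nu$ in place of $1/3$.
\end{enumerate}

\subsection{Notation}
The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$, and $(w\times w)z=\ip{w}{z}w$. Euclidean, $\ell^2$ and Hilbert--Schmidt norms are written $|\cdot|$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\X$, the kernel, the fields $f_j$, the horizon $\theta$, the chosen exponents, a bound on $\|\pi\|_{C^2}$, and the numbers $M,\omega$ in \eqref{eq:stable} when it is assumed. They depend on nothing else.

\section{Preliminaries}
\subsection{Flows and Kernel Quadratic Forms}
We work in the setting of \cite{tang}.

\begin{assumption}[Regularity and sampling]
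The set $\X\ni0$ is the closure of a bounded Lipschitz domain. The fields $f_1,\dots,f_m$ are $C^s$. The components of $f_0$ and of any policy have the form $x^\top g(x)$ with $g\in C^s$. The flows $S_j^t$ of $f_j$ and $S^t$ of $f_\pi=\sum_{j=0}^m\pi_jf_j$, where $\pi_0:=1$, leave $\X$ forward invariant. The sample $\Smp\subset\X$, finite or not, contains for each $x\in\X$ a point $y$ with $|x-y|\leq r|x|$.
\end{assumption}

Extend these fields to compactly supported $C^2$ fields on $\R^d$. If $f$ is one of them and $\Theta^t$ is its flow, then on bounded time intervals $\Theta^t$ and its inverse have bounded first and second derivatives, and
\begin{equation}\label{eq:ode}
|f(\Theta^tx)|\asymp|f(x)|,\qquad \Theta^tx-x=tf(x)+O(t^2|f(x)|).
\end{equation}
If $f(0)=0$, then also $|\Theta^tx|\asymp|x|$.

We use the following standard facts \cite{adams,triebel}. The set $\X$ satisfies a cone condition. The space $H^s(\X)$ is an algebra and has a bounded extension to $H^s(\R^d)$. It embeds in $C^{0,\beta}$ if $0<\beta<1$ and $\beta\leq\nu$. If $\nu>1$, it also embeds in $C^{0,1}$, and in $C^{1,\sigma}$ for $0<\sigma<\min(1,\nu-1)$. Finally,
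\begin{equation}\label{eq:sob}
H^k(\R^n)\subset L^p(\R^n)\qquad\text{if }2\leq p<\infty\text{ and }k\geq n(1/2-1/p).
\end{equation}
Below, $\beta\in(0,1]$ is any exponent with $H^s\subset C^{0,\beta}$. The exponents $\min(1,\alpha)$, $0<\alpha<\nu$, of \cite{tang} all qualify.

Let $\kappa$ be a Sobolev kernel for $H^s(\X)$ with $\kappa(x,x)=1$. Let $\cH$ be the RKHS of $(x\cdot y)\kappa(x,y)$ and $\phi$ its feature map, so that $\|\phi(x)\|=|x|$. Each $w\in\cH$ equals $x^\top\bar w(x)$ with $\bar w\in H^s(\X)^d$, and the $\bar w$ of least norm depends linearly and boundedly on $w$. For bounded self-adjoint $W$, put $v_W(x)=\ip{\phi(x)}{W\phi(x)}$.

\begin{lemma}[Regularity and sampling error of quadratic forms]\label{lem:sample}
We have $v_W(x)=x^\top\mathsf W(x)x$ for a symmetric matrix function with $\|\mathsf W\|_{C^{0,\beta}}\lesssim\|W\|$. If $W$ is trace class, then $\|\mathsf W\|_{H^s}\lesssim\|W\|_1$. There is a constant $c_0$ such that $v_W\leq0$ on $\Smp$ implies $v_W(x)\leq c_0\|W\|r^\beta|x|^2$ on $\X$.
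\end{lemma}
\begin{proof}
The operator $E(x):w\mapsto\bar w(x)$ is bounded and $\beta$-H\"older in $x$, and $\phi(x)=E(x)^*x$. Take $\mathsf W=EWE^*$. If $W=\sum_k\mu_kw_k\times w_k$ is a spectral decomposition, then $\mathsf W=\sum_k\mu_k\bar w_k\bar w_k^\top$, and the algebra property gives the $H^s$ bound. The last claim is trivial for $r\geq1$. For $r<1$, choose $y\in\Smp$ with $|x-y|\leq r|x|$. Then $|v_W(x)-v_W(y)|\lesssim\|W\|(r+r^\beta)|x|^2$.
\end{proof}

\subsection{Yosida Approximation and an Exact Error Formula}
Fix $\theta>0$. For $\lambda>0$ and $j=0,\dots,m$, set
\[
L_jg=\D g\cdot f_j,\qquad L_\pi=\sum_{j=0}^m\pi_jL_j,\qquad Y_jg=\lambda^2\int_0^\theta\e^{-\lambda t}g\circ S_j^t\dd t-\lambda g .
\]
The operators $T_\pi^t$ and $A_{\pi,\lambda,\theta}$ of \cite{tang}, written here as $T^t$ and $A$, are given by
\[
T^t\phi(x)=\phi(S^tx),\qquad A\phi(x)=\sum_{j=0}^m\pi_j(x)Y_j\phi(x).
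\]
It is part of the setting that they are bounded on $\cH$ and that $\pi_1,\dots,\pi_m\in\cH$. The stability hypothesis, where it is made, is
\begin{equation}\label{eq:stable}
\|T^t\|\leq M\e^{\omega t}\quad(t\geq0),\qquad\omega<0 .
\end{equation}
Applied to $\phi(x)$, it gives $|S^tx|\leq M\e^{\omega t}|x|$.

Let $P,Q\succeq0$ be trace class, and put $q=v_Q$. Write $P=\sum_kw_k\times w_k$ with $\sum_k\|w_k\|^2=\|P\|_1$, and let $\psi=(w_k)_k:\X\to\ell^2$. Then $v_P=|\psi|^2$. The Yosida counterparts of $L_jv_P$ and $L_\pi v_P$ are
\[
a_j=2\ip{\psi}{Y_j\psi},\qquad a=\sum_{j=0}^m\pi_ja_j=2\ip{P\phi}{A\phi}.
\]

\begin{lemma}[Exact Yosida error]
Almost everywhere on $\X$, for $g\in H^s(\X)$,
\begin{align}
Y_jg&=\lambda\int_0^\theta\e^{-\lambda t}(L_jg)\circ S_j^t\dd t-\lambda\e^{-\lambda\theta}g\circ S_j^\theta,\label{eq:Y1}\\
L_jv_P-a_j&=\lambda^{-1}\big(2\ip{L_j\psi}{Y_j\psi}-L_ja_j\big)+2\lambda\e^{-\lambda\theta}\ip{\psi}{\psi\circ S_j^\theta}.\label{eq:Y2}
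\end{align}
\end{lemma}
\begin{proof}
For smooth $g$, \eqref{eq:Y1} is an integration by parts. Since $L_j$ commutes with its own flow, \eqref{eq:Y1} gives
\[
\lambda^{-1}L_jY_jg=\lambda^{-1}Y_jL_jg=Y_jg+\lambda\e^{-\lambda\theta}g\circ S_j^\theta-L_jg .
\]
Both identities extend to $H^1(\X)$ by density. Apply the second to $\psi$ and take the inner product with $2\psi$. Then use $2\ip{\psi}{L_jY_j\psi}=L_ja_j-2\ip{L_j\psi}{Y_j\psi}$.
\end{proof}
When $\nu>1$, all terms are continuous and the identities hold everywhere.

\section{Stabilizing Controllers: The Koopman--Lyapunov Bound}
\begin{assumption}[Sampled Lyapunov inequality]\label{as:lyap}
With $\Delta=PA+A^*P+Q$, we have $v_\Delta=a+q\leq0$ on $\Smp$. Moreover, $q(x)\geq c_Q|x|^2$ on $\X$, where $c_Q>0$ is so large that $\delta:=c_0\|\Delta\|r^\beta/c_Q<1$.
\end{assumption}
The last condition spells out the requirement in \cite{tang} that $c_Q$ be large relative to $r$. Lemma \ref{lem:sample} gives
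\begin{equation}\label{eq:descent}
a\leq-(1-\delta)q\quad\text{on }\X .
\end{equation}

\subsection{Error Analysis and Performance Bound}
\begin{lemma}[Yosida error for differentiable features]\label{lem:smooth}
If $0<\sigma<\min(1,\nu-1)$, there is a constant $c_1$ such that $|L_\pi v_P-a|\leq c_1\lambda^{-\sigma}\|P\|_1|x|^2$ for all $\lambda\geq1$.
\end{lemma}
\begin{proof}
Let $w\in\cH\subset C^{1,\sigma}$. By \eqref{eq:ode}, $|L_jw(S_j^tx)-L_jw(x)|\lesssim t^\sigma\|w\||f_j(x)|$ for $t\leq\theta$. Hence \eqref{eq:Y1} gives $|L_jw-Y_jw|\lesssim\lambda^{-\sigma}\|w\|(|f_j|+|x|)$. Now $|w|\leq\|w\||x|$, and $|\pi_j|(|f_j|+|x|)\lesssim|x|$ for every $j\geq0$. Insert these bounds in $L_\pi v_P-a=2\sum_{j,k}\pi_jw_k(L_jw_k-Y_jw_k)$.
\end{proof}

\begin{theorem}[Stabilization]\label{th:stab}
Let Assumption \ref{as:lyap} hold.
\begin{enumerate}[label=(\roman*),nolistsep]
\item Suppose \eqref{eq:stable}. Then there is $\varepsilon\in(0,1)$, which may depend on all the data, such that for all $x\in\X$ and $t\geq0$,
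\begin{equation}\label{eq:stab}
v_P(S^tx)-v_P(x)+(1-\varepsilon)\int_0^tq(S^\tau x)\dd\tau\lesssim(\|P\|+\|Q\|)\min(1,t)^\beta\e^{2\omega t}|x|^2 .
\end{equation}
In particular, \eqref{eq:T1} holds for $t\geq1$.
\item Suppose instead that $\nu>1$, $\lambda\geq1$ and $\varepsilon:=\delta+c_1\lambda^{-\sigma}\|P\|_1/c_Q<1$, with $\sigma,c_1$ as in Lemma \ref{lem:smooth}. Then \eqref{eq:T1} holds for all $t\geq0$ with $C=0$.
\end{enumerate}
In both cases, $S^tx\to0$ as $t\to\infty$.
\end{theorem}
\begin{proof}
(i) By \eqref{eq:descent} and the Cauchy--Schwarz inequality,
\[
(1-\delta)c_Q|x|^2\leq-2\ip{P\phi(x)}{A\phi(x)}\leq2v_P(x)^{1/2}\|P^{1/2}A\|\,|x| .
\]
Thus $v_P(x)\geq c|x|^2$ for some $c>0$. By \eqref{eq:stable}, $S^tx\to0$ and $\int_0^\infty q(S^\tau x)\dd\tau\lesssim\|Q\||x|^2$. We can therefore choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\int_0^\infty q(S^\tau x)\dd\tau\leq v_P(x)$ for all $x$. The left side of \eqref{eq:stab} is then at most $v_P(S^tx)\leq M^2\|P\|\e^{2\omega t}|x|^2$. This settles $t\geq1$, and it gives \eqref{eq:T1} there because $\omega<\omega_\lambda<0$. For $t\leq1$, use $|S^tx-x|\lesssim t|x|$ and the H\"older bound of Lemma \ref{lem:sample}.

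(ii) Lemma \ref{lem:smooth} and \eqref{eq:descent} give $L_\pi v_P\leq-(1-\varepsilon)q$, which we integrate along the flow. It follows that the Lipschitz function $t\mapsto|S^tx|^2$ is integrable, so it tends to zero.
\end{proof}

\subsection{Necessity of the Corrections}\label{sec:examples}
The following examples are not used in any proof. Let $\X$ be the unit disk in $\R^2=\mathbb C$, and take $s=2$, $f_0(x)=(-1+\mathrm ik)x$, $f_1=0$ and $\pi=0$. Composition with $S^t$ is bounded on $H^2(\X)$ uniformly in $t\geq0$, since it increases neither the supremum norm nor the $L^2$ norms of $\D g$ and $\D^2g$. The factor $x$ in $w=x^\top\bar w$ then gives \eqref{eq:stable} with $\omega=-1$. On the coordinate functions, $A^*=Y_0$ acts by
\[
Y_0x=\mu x,\qquad\mu=\lambda^2\,\frac{1-\e^{-(\lambda+1-\mathrm ik)\theta}}{\lambda+1-\mathrm ik}-\lambda .
\]
In the first two examples, $P$ is supported on the span of the coordinate functions and $Q=-(PA+A^*P)$. Then $\Delta=0$, and Assumption \ref{as:lyap} holds for every sample once the quadratic form $q$ is positive definite.

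\paragraph{The factor $1-\varepsilon$.}
Take $k=2$ and $v_P=|x|^2$. For all large $\lambda$, $\operatorname{Re}\mu=-1-3/\lambda+O(\lambda^{-2})<-1$. Hence $q=2|\operatorname{Re}\mu||x|^2$, and $\int_0^\infty q(S^\tau x)\dd\tau>v_P(x)$ for $x\neq0$. Without the factor, \eqref{eq:T1} fails as $t\to\infty$.

\paragraph{Small times need a large $\lambda$.}
Fix $\lambda$, take $v_P=x_1^2+2x_2^2$, and let $k\to\infty$. Then $\mu\to-\lambda$, so $q\geq\lambda|x|^2$ for large $k$. However, $L_0v_P=-2v_P+2kx_1x_2$ is positive at $x_1=x_2\neq0$ when $k>3$. No remainder of order $t^{4/3}$ absorbs this growth as $t\to0$. Letting $t\to\infty$ at $x=(1,0)$ also forces $1-\varepsilon\leq2/\lambda$, so $\varepsilon$ need not be small in part (i). The same example works with $s=3$, where $\nu>1$.

\paragraph{Small times need differentiable features.}
Here $s=2$, so $\nu=1$. Take $k=0$ and any $\lambda$ so large that $\mu\leq-3/4$. Let $q=|x|^2$ and $P=Q+w\times w$. Then
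\[
a+q\leq(-\tfrac12+2\|A\|\|w\|^2)|x|^2,\qquad L_0v_P=-2|x|^2+2wL_0w .
\]
For small $\|w\|$, Assumption \ref{as:lyap} holds with any sufficiently dense sample. Evaluation of a derivative at a point is unbounded on $H^2(\R^2)$. So there are smooth $w$ of arbitrarily small norm with $L_0v_P>0$ at a given interior point $x\neq0$. Again \eqref{eq:T1} fails as $t\to0$.

\section{Optimal Controllers: The Koopman--Riccati Bound}
The cost of a policy is $J_\pi(x)=\int_0^\infty(q+|\pi|^2)(S^tx)\dd t$, where $|\pi|^2=\sum_{j\geq1}\pi_j^2$. The optimal cost $v(x)$ is its infimum over policies.

\begin{assumption}[Sampled Riccati equation]\label{as:ric}
The policy satisfies \eqref{eq:stable}, and $\pi_j=-a_j/2$ for $j=1,\dots,m$. The residual $V=PA+A^*P+Q+\sum_{j\geq1}\pi_j\times\pi_j$ satisfies $v_V=0$ on $\Smp$.
\end{assumption}
This is the policy formula of \cite{tang} together with the diagonal entries of its sampled Riccati equation. We need neither the other entries nor $\pi^\star$. Define
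\[
K_0=\|P\|_1+\|Q\|_1+\sum_{j\geq1}\big(\|\pi_j\|^2+\|\pi_j\|_{C^2}\big),\qquad K=K_0+\|V\|_1,
\]
and put $\gamma=1$ if $\nu>1$, and $\gamma=\min(\nu,1/3)$ otherwise. Assumption \ref{as:ric} gives
\begin{equation}\label{eq:a}
a=v_V-q-|\pi|^2,\qquad a_0=v_V-q+|\pi|^2 .
\end{equation}
So $a$ and $a_0$ are kernel quadratic forms of operators with trace norm at most $K$. Also $\|P\|_1\leq K$, and $\|a_j\|_{C^2}\leq2K$ for $j\geq1$. The next two subsections use only these bounds and \eqref{eq:stable}. With the closed loop held fixed, the bounds are homogeneous in $(P,K)$. In these two subsections we therefore \emph{normalize $K=1$, and we assume $\lambda\geq1$}.

\subsection{Pointwise Error Analysis}
Write $\psi(x)=\Psi(x)x$, where $\Psi$ has rows $\bar w_k^\top$. Since $\sum_k\|\bar w_k\|_{H^s}^2\lesssim1$, the map $\Psi$ is bounded and $\gamma$-H\"older. By Lemma \ref{lem:sample}, $a_0=x^\top\mathsf Wx$ with $\|\mathsf W\|_{H^s}\lesssim1$. Set
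\[
G=|\D\mathsf W|+|\D\Psi|+\sum_{j=0}^m\lambda\int_0^\theta\e^{-\lambda t}|\D\Psi|\circ S_j^t\dd t,\qquad N(x)=\lambda^{-\gamma}+|x|^\gamma+|x|G(x).
\]

\begin{proposition}[Error in the derivative along the flow]\label{prop:point}
Almost everywhere on $\X$,
\[
|L_\pi v_P-a|\lesssim\frac{N+N^2}{1+\lambda|x|}\,|x|^2 .
\]
If $\nu>1$, then $|L_\pi v_P-a|\lesssim\lambda^{-1}|x|^2$ everywhere.
\end{proposition}
\begin{proof}
From the definitions,
\[
L_j\psi=\Psi f_j+(L_j\Psi)x,\qquad Y_j\psi=\lambda^2\int_0^\theta\e^{-\lambda t}\Psi(S_j^tx)(S_j^tx-x)\dd t+(Y_j\Psi)x .
\]
By \eqref{eq:ode}, $\Psi(S_j^tx)(S_j^tx-x)=t\Psi f_j+O(t^{1+\gamma}|f_j|)$. The integral term is therefore $\Psi f_j+O(\lambda^{-\gamma}|f_j|)$ at every $x$. By \eqref{eq:Y1}, $|Y_j\Psi|\lesssim|f_j|G+\lambda^{-1}$. Hence
\begin{equation}\label{eq:first}
|L_j\psi-\Psi f_j|+|Y_j\psi-\Psi f_j|\lesssim|f_j|N+\lambda^{-1}|x| .
\end{equation}

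\emph{The drift.} As $|f_0|\lesssim|x|$, we have $|L_0\psi|+|Y_0\psi|\lesssim|x|(1+N)$ and $|L_0a_0|\lesssim|x|^2(1+N)$. The last term of \eqref{eq:Y2} is $O(\lambda^{-1}|x|^2)$. So \eqref{eq:Y2} gives
\[
|L_0v_P-a_0|\lesssim\lambda^{-1}(1+N^2)|x|^2 .
\]
This is within the claimed bound, because $(1+\lambda|x|)/\lambda\lesssim\min(1,N)$.

\emph{The inputs.} Let $j\geq1$ and $z=\Psi(0)f_j(0)$. By \eqref{eq:first}, both $L_j\psi$ and $Y_j\psi$ equal $z+O(N)$. Thus
\[
|L_jv_P-a_j|=2|\ip{\psi}{L_j\psi-Y_j\psi}|\lesssim|x|N .
\]
Since $Y_j\psi$ is continuous, $a_j(x)=2\ip{\Psi(0)x}{Y_j\psi(0)}+o(|x|)$. Hence $L_ja_j(0)=2\ip{z}{Y_j\psi(0)}=2|z|^2+O(\lambda^{-\gamma})$. As $a_j$ is bounded in $C^2$, we get $L_ja_j=2|z|^2+O(N)$. The two terms $2|z|^2$ cancel in \eqref{eq:Y2}, whose last term is $O(\lambda^{-1}|x|)$. This gives the second bound
\[
|L_jv_P-a_j|\lesssim\lambda^{-1}(N+N^2).
\]
Combine the two bounds by $\min(|x|,\lambda^{-1})\leq2|x|/(1+\lambda|x|)$, multiply by $|\pi_j|\lesssim|x|$, and sum over $j$.

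If $\nu>1$, then $G\lesssim1$ and $\gamma=1$, so $N\lesssim(1+\lambda|x|)/\lambda\lesssim1$. This proves the last assertion.
\end{proof}

\subsection{Error over One Unit of Time}
Define
\[
R(x)=v_P(S^1x)-v_P(x)-\int_0^1a(S^\tau x)\dd\tau .
\]
Since $v_P\in H^1(\X)$, the chain rule gives
\begin{equation}\label{eq:R}
R(y)=\int_0^1(L_\pi v_P-a)(S^\tau y)\dd\tau
\end{equation}
for almost every $y$. If $\nu>1$, this holds for every $y$, and Proposition \ref{prop:point} already gives $|R(x)|\lesssim\lambda^{-1}|x|^2$.

The rest of this subsection is needed only for $\nu\leq1$, in which case $d\geq2$. Then $G$ may be unbounded, and we average over nearby trajectories. For $x\in\X$ and $0<h\leq|x|/2$, put
\[
B=\{y\in\X:|y-x|\leq h\},\qquad\avg F=\frac1{|B|}\int_0^1\!\!\int_BF(S^\tau y)\dd y\dd\tau .
\]
The cone condition gives $|B|\gtrsim h^d$. The next estimate is a Sobolev trace inequality, proved by the usual slicing argument.

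\begin{lemma}[Average over a tube]\label{lem:tube}
If $\nu\leq1$, then $\avg G^2\lesssim|x|^{-1}h^{2\gamma-1}$.
\end{lemma}
\begin{proof}
By Jensen's inequality and summation over entries, it suffices to prove this bound for $\avg|g\circ\Theta|^2$, where $\|g\|_{H^{s-1}(\R^d)}=1$ and $\Theta=S_j^t$ with $0\leq t\leq\theta$.

Choose $t_1$ with $M\e^{\omega t_1}=1/2$. Then $|x|/2\leq|S^{t_1}x-x|\lesssim|f_\pi(x)|$. So the curve $c(\tau)=\Theta(S^\tau x)$ satisfies $|c'|\asymp|x|$ and $|c''|\lesssim|x|$. Split $[0,1]$ into boundedly many intervals, on each of which one coordinate of $c'$ has modulus $\gtrsim|x|$. Let $I$ be such an interval, say for the first coordinate.

Put $p=(d-1)/(1/2-\gamma)$ and $F(\xi)=\|g(\xi,\cdot)\|_{L^p(\R^{d-1})}^2$. As $\gamma\leq\nu$, \eqref{eq:sob} and Plancherel's theorem give
\[
\int_\R F\lesssim\int_\R\|g(\xi,\cdot)\|_{H^{s-1}(\R^{d-1})}^2\dd\xi\lesssim1 .
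\]
The set $\Theta(S^\tau B)$ lies in a cube with center $c(\tau)$ and side $2Ch$. Changing variables and applying H\"older's inequality in the last $d-1$ coordinates, we get
\[
\frac1{|B|}\int_B|g(\Theta(S^\tau y))|^2\dd y\lesssim h^{2\gamma-2}\int_{-Ch}^{Ch}F(c_1(\tau)+\xi)\dd\xi .
\]
Integrate over $I$, using $\int_IF(c_1(\tau)+\xi)\dd\tau\lesssim|x|^{-1}$.
\end{proof}

\begin{proposition}[One-step error]\label{prop:step}
For all $x\in\X$, $|R(x)|\lesssim\lambda^{-\gamma}|x|^2$.
\end{proposition}
\begin{proof}
It remains to treat $\nu\leq1$ and $x\neq0$. Take $h=\eta\min(|x|,\lambda^{-1})$, with $\eta\in(0,1/2]$ to be chosen. By Lemma \ref{lem:tube}, considering $|x|\leq\lambda^{-1}$ and $|x|>\lambda^{-1}$ separately,
\[
\avg N^2\lesssim\lambda^{-2\gamma}+|x|^{2\gamma}+|x|h^{2\gamma-1}\lesssim\eta^{-1}\lambda^{-2\gamma}(1+\lambda|x|).
\]
Also $N+N^2\leq2\lambda^\gamma N^2$, and $|S^\tau y|\asymp|x|$ on the tube. By \eqref{eq:R} and Proposition \ref{prop:point}, some $y\in B$ therefore has $|R(y)|\lesssim\eta^{-1}\lambda^{-\gamma}|x|^2$.

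We now pass from $y$ to $x$. Since $v_W\circ S^\tau=v_{T^{\tau*}WT^\tau}$, the function $R$ is the kernel quadratic form of an operator of norm $O(1)$. By Lemma \ref{lem:sample}, $R=x^\top\mathsf Rx$ with $\|\mathsf R\|_{C^{0,\gamma}}\lesssim1$. Let $\rho=\sup_{x\neq0}|R(x)|/|x|^2<\infty$. Letting $x\to0$ along the rays of an open cone in $\X$ shows that $|\mathsf R(0)|\lesssim\rho$. So $|\mathsf R(x)|\lesssim\rho+|x|^\gamma$, and
\[
|R(x)-R(y)|\lesssim h|x|(\rho+|x|^\gamma)+h^\gamma|x|^2\lesssim(\eta\rho+\lambda^{-\gamma})|x|^2 .
\]
Thus $\rho\leq C(\eta\rho+\eta^{-1}\lambda^{-\gamma})$. Choose $\eta$ with $C\eta\leq1/2$.
\end{proof}

\subsection{Performance Bound}
We now drop the normalization of $K$ and the restriction on $\lambda$.

\begin{theorem}[Actual cost of the Koopman--Riccati controller]\label{th:opt}
Let Assumption \ref{as:ric} hold, and let $\gamma=1$ if $\nu>1$ and $\gamma=\min(\nu,1/3)$ otherwise. Then for all $x\in\X$,
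\[
v(x)-v_P(x)\leq|J_\pi(x)-v_P(x)|\lesssim\Big[\big(K_0+\|V\|_1\big)(1+\lambda)^{-\gamma}+r^\beta\|V\|\Big]|x|^2 .
\]
\end{theorem}
\begin{proof}
The first inequality holds because $v\leq J_\pi$. For $\lambda<1$, the second follows from $J_\pi+v_P\lesssim K_0|x|^2$. For $\lambda\geq1$, telescoping and \eqref{eq:a} give
\[
J_\pi(x)-v_P(x)=\int_0^\infty v_V(S^tx)\dd t+\sum_{n=0}^\infty R(S^nx).
\]
Lemma \ref{lem:sample}, applied to $\pm V$, gives $|v_V(y)|\lesssim r^\beta\|V\||y|^2$. Proposition \ref{prop:step} gives $|R(y)|\lesssim K\lambda^{-\gamma}|y|^2$. Finally, $|S^tx|\leq M\e^{\omega t}|x|$.
\end{proof}

\begin{corollary}[Tang's near-optimality bound]\label{cor:T2}
Under Assumption \ref{as:ric}, \eqref{eq:T2} holds if $\nu\geq1/3$. If $\nu<1/3$, it holds with the exponent $1/3$ replaced by $\nu$. The constant is independent of $\lambda$ and $r$. Beyond our standing convention, it depends only on an upper bound for $K_0/\|Q\|$ when $Q\neq0$.
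\end{corollary}
\begin{proof}
If $Q=0$, the zero policy shows that $v=0\leq v_P$. Otherwise, use Theorem \ref{th:opt} and the inequality $\lambda-\omega_\lambda\leq2\lambda$, which holds for every $\omega<0$.
\end{proof}

\begin{remark}[Dependence on $P$]
The norm $\|P\|_1$ enters $K_0$, while it is not displayed in \eqref{eq:T2}. It can be removed whenever $\e^{tA}$ decays exponentially with uniform constants, which is what the proof in \cite{tang} uses. In that case
\[
P=\int_0^\infty\e^{tA^*}\Big(Q+\sum_{j\geq1}\pi_j\times\pi_j-V\Big)\e^{tA}\dd t,
\]
so $\|P\|_1$ is at most a constant times $\|Q\|_1+\sum_{j\geq1}\|\pi_j\|^2+\|V\|_1$.
\end{remark}

\section{Conclusions and Discussions}
\paragraph{Conclusion.}
The Yosida approximation is needed to formulate the two synthesis problems, but its semigroup is not needed to analyze them. The corrected stabilization theorem follows from a lower bound on $v_P$ or, for differentiable features and large $\lambda$, from one differentiation. The cost bound follows from \eqref{eq:Y2} and integration along the closed-loop flow.

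\paragraph{Open problems.}
We do not know whether the exponent $1/3$ in \eqref{eq:T2} is valid, with a constant independent of $\lambda$, when $0<\nu<1/3$. This range requires $d\geq4$ and a noninteger $s$, and the argument of \cite{tang} does not cover it either. We also do not know whether the dependence on $\|P\|_1$ can be removed without an assumption on $\e^{tA}$.

\end{document}
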